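# A Short Convergence Proof for the Partial PPA Block-wise ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shen's partial PPA block-wise ADMM solves linearly constrained separable convex programs whose variables form two groups of $p$ and $q$ blocks. Suppose that the Lagrangian has a saddle point and that each block of the constraint matrix has full column rank. Shen showed that the method converges if $q\le 3$, the proximal parameter exceeds $p-1$, and the step size lies in $(0,2-\sqrt q)$. That proof recasts the method in prediction-correction form and tests a block matrix for positive definiteness through principal minors. We give a direct proof under the same assumptions, which expands one square and bounds one mixed term. Both parameter conditions come from the Cauchy–Schwarz inequality, with no determinants and no case distinction on $q$. The same estimate gives the ergodic $O(1/t)$ rate.

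**Keywords:** alternating direction method of multipliers, multi-block convex optimization, Fejér monotonicity, ergodic rate.

**AMS classification (2010):** 90C25, 65K05

## 1 Introduction

This note concerns the convex program with two groups of variables

$$
\begin{aligned}
\min\ & \sum_{i=1}^p f_i(x_i)+\sum_{j=1}^q g_j(y_j)\\
\text{s.t.}\ & \sum_{i=1}^p A_ix_i+\sum_{j=1}^q B_jy_j=c,\qquad x_i\in\mathcal X_i,\quad y_j\in\mathcal Y_j .
\end{aligned}
\tag{1.1}
$$

Here $p,q\ge1$ and $c\in\mathbb R^n$. The functions $f_i,g_j$ are closed, proper and convex on Euclidean spaces, and the sets $\mathcal X_i,\mathcal Y_j$ are closed and convex. We collect the blocks into vectors $x,y$ and matrices $A=(A_1,\dots,A_p)$, $B=(B_1,\dots,B_q)$. We write $u=(x,y)$ and $w=(x,y,\lambda)$, and denote the objective by $\theta(u)$. For $\beta>0$, the Lagrangian and the augmented Lagrangian are

$$
L(u,\lambda)=\theta(u)-\lambda^\top(Ax+By-c),\qquad
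L_\beta(u,\lambda)=L(u,\lambda)+\frac\beta2\|Ax+By-c\|^2 .
$$

As in [12], our standing assumptions are that *every $A_i$ and $B_j$ has full column rank* and that *$L$ has a saddle point*.

The augmented Lagrangian method [9] minimizes $L_\beta$ over all primal variables together. The alternating direction method of multipliers (ADMM) [2] treats two blocks in turn. Its direct extension to three blocks can diverge [1], and so can the scheme that updates all blocks in parallel [5]. He [4] obtained a convergent parallel method for two or three blocks by appending a correction step. Han, Kong and Zhang [3] and Sun and Wang [13] used correction steps in partially parallel three-block methods, the latter with any constant step size in $(0,2-\sqrt2)$. He and Yuan [7] instead put proximal terms in the subproblems of both groups in (1.1).

Shen [12] kept the proximal terms in the first group only and ended each iteration with a relaxation step. The main theorem of that paper, Theorem 3.4, asserts convergence for $q\le3$, proximal parameter $\tau>p-1$ and step size $\alpha\in(0,2-\sqrt q)$. Its proof passes to a variational inequality, introduces prediction and correction matrices $Q$ and $M$, and forms

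$$
H=QM^{-1},\qquad G=Q^\top+Q-\alpha M^\top HM .
$$

The central step is to show $G\succ0$. A block of $G$ is factorized and reduced to a matrix of order $q+1$ depending on $\alpha$, whose leading principal minors must then be examined for each $q$. Only the case $q=1$ is written out.

We prove the same theorem without the variational inequality or the matrices $Q$, $M$ and $G$. We measure progress by the step that the algorithm actually takes. In terms of this step, only one term of indefinite sign remains, and a one-line estimate of it produces the constant $2-\sqrt q$. The individual tools are known and are credited in Sect. 3.1. Our contribution is the shorter proof.

Sect. 2 introduces a gap function and a norm. Sect. 3 states the algorithm and proves its convergence and its ergodic rate. Sect. 4 shows by an example that a constant in [12] is misprinted, and Sect. 5 concludes.

## 2 Preliminaries

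### 2.1 A gap function characterization

We absorb the indicator functions of $\mathcal X_i$ and $\mathcal Y_j$ into $f_i$ and $g_j$, and put $\Omega=\operatorname{dom}\theta\times\mathbb R^n$. A saddle point is a point $w^*\in\Omega$ such that

$$
L(u^*,\lambda)\le L(u^*,\lambda^*)\le L(u,\lambda^*),\qquad\forall w\in\Omega. \tag{2.1}
$$

The first inequality makes $u^*$ feasible for (1.1), and the second then makes it optimal. For $w\in\Omega$ and arbitrary $w'$, define

$$
\Phi(w',w)=L(u',\lambda)-L(u,\lambda').
$$

This function is convex and lower semicontinuous in $w'$. It has two further properties.

**(a)** If $w^*$ is a saddle point, then $\Phi(\cdot,w^*)\ge0$. This follows from (2.1).

**(b)** If $\Phi(w^*,w)\le0$ for all $w\in\Omega$, then $w^*$ is a saddle point. Indeed, $\theta(u^*)$ must be finite, and the choices $w=(u^*,\lambda)$ and $w=(u,\lambda^*)$ give (2.1).

### 2.2 A norm

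Let

$$
P=\beta\big[(\tau+1)\operatorname{diag}(A_1^\top A_1,\dots,A_p^\top A_p)-A^\top A\big],\qquad
D=\beta\operatorname{diag}(B_1^\top B_1,\dots,B_q^\top B_q).
$$

Put $H=\operatorname{diag}(P,D,\beta^{-1}I)$, $\langle w,w'\rangle_H=w^\top Hw'$ and $\|w\|_H^2=\langle w,w\rangle_H$.

**Lemma 2.1** *If $\tau>p-1$, then $H$ is positive definite, and every vector $w=(x,y,\lambda)$ satisfies*

$$
2|\lambda^\top By|\le\sqrt q\,\|w\|_H^2. \tag{2.2}
$$

**Proof:** By Cauchy–Schwarz, $\|v_1+\dots+v_m\|^2\le m\sum_i\|v_i\|^2$. Taking $m=p$ and $m=q$ gives

$$
x^\top Px\ge\beta(\tau+1-p)\sum_i\|A_ix_i\|^2,\qquad \beta\|By\|^2\le q\,y^\top Dy .
$$

The first inequality and the rank assumption give $H\succ0$. The second gives

$$
2|\lambda^\top By|\le\frac{\beta}{\sqrt q}\|By\|^2+\frac{\sqrt q}{\beta}\|\lambda\|^2\le\sqrt q\,\|w\|_H^2 .\qquad\square
$$

## 3 The partial PPA block-wise ADMM

### 3.1 Algorithm

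**Algorithm 1** (Shen [12]). Let $q\le3$, $\beta>0$, $\tau>p-1$ and $\alpha\in(0,2-\sqrt q)$. Starting from any $w^0$, compute for $k=0,1,\dots$

$$
\begin{cases}
\bar x_i^k=\arg\min\limits_{x_i}\Big\{L_\beta(x_1^k,\dots,x_i,\dots,x_p^k,y^k,\lambda^k)+\dfrac{\tau\beta}2\|A_i(x_i-x_i^k)\|^2\Big\}, & i=1,\dots,p,\\[2mm]
\bar y_j^k=\arg\min\limits_{y_j}L_\beta(\bar x^k,y_1^k,\dots,y_j,\dots,y_q^k,\lambda^k), & j=1,\dots,q,\\[2mm]
\bar\lambda^k=\lambda^k-\beta(A\bar x^k+B\bar y^k-c),\\[1mm]
w^{k+1}=w^k-\alpha(w^k-\bar w^k).
\end{cases}
\tag{3.1}
$$

In each subproblem, terms that do not depend on the minimization variable are dropped. By the rank assumption, each subproblem is strongly convex and has a unique solution.

The proof below uses no result from the papers cited here, but it draws on the following ideas.

- The matrix $H$ and the auxiliary multiplier $\tilde\lambda^k$ are those of Shen [12]. The use of this multiplier and the averaging in Sect. 3.3 follow He and Yuan [6].
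- The closest earlier argument is He's [4], for a fully parallel method with two or three blocks. From it we take the idea of treating the step as a descent direction for the distance to a solution and absorbing a mixed term into the squared norm. The descent argument also appears in [10, Theorem 3.1].
- Lu and Yang [11] give a short proof of ergodic Lagrangian gap bounds for the proximal point method, the primal-dual hybrid gradient method and two-block ADMM. Inequality (3.4) below is of the same type.

The general framework of He and Yuan [8] also covers (3.1). However, it takes $G\succ0$ as a hypothesis, so it leaves the central step of [12] to be done.

### 3.2 Convergence analysis

Define

$$
d^k=w^k-\bar w^k,\qquad \tilde\lambda^k=\lambda^k-\beta(A\bar x^k+By^k-c),\qquad \tilde w^k=(\bar x^k,\bar y^k,\tilde\lambda^k).
$$

Write $d^k=(d_x^k,d_y^k,d_\lambda^k)$. Since $\bar\lambda^k-\tilde\lambda^k=\beta Bd_y^k$, we have

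$$
w^{k+1}=w^k-\alpha d^k,\qquad w^k=\tilde w^k+d^k+(0,0,\beta Bd_y^k). \tag{3.2}
$$

**Lemma 3.1** *The iterates of Algorithm 1 satisfy, for all $k\ge0$ and $w\in\Omega$,*

$$
\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2\ \ge\ 2\alpha\,\Phi(\tilde w^k,w)+\alpha(2-\sqrt q-\alpha)\|d^k\|_H^2 . \tag{3.3}
$$

**Proof:** We omit the index $k$ on $d$, $\bar w$ and $\tilde w$. Each subproblem minimizes $f_i$ or $g_j$ plus a quadratic. At the minimizer, the negative gradient of the quadratic is a subgradient of $f_i$ or $g_j$. Since $\lambda^k-\beta(Ax^k+By^k-c)=\tilde\lambda-\beta Ad_x$, this reads

$$
A_i^\top\big[\tilde\lambda-\beta Ad_x+(\tau+1)\beta A_id_{x_i}\big]\in\partial f_i(\bar x_i),\qquad
B_j^\top\big[\tilde\lambda+\beta B_jd_{y_j}\big]\in\partial g_j(\bar y_j).
$$

Thus $(Pd_x,Dd_y)$ is a subgradient of $L(\cdot,\tilde\lambda)$ at $\bar u$. Also $A\bar x+B\bar y-c=d_\lambda/\beta$. These two facts give

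$$
\begin{aligned}
L(\bar u,\tilde\lambda)-L(u,\tilde\lambda)&\le d_x^\top P(\bar x-x)+d_y^\top D(\bar y-y),\\
L(\bar u,\lambda)-L(\bar u,\tilde\lambda)&=\beta^{-1}d_\lambda^\top(\tilde\lambda-\lambda),
\end{aligned}
$$

whose sum is

$$
\Phi(\tilde w,w)\le\langle d,\tilde w-w\rangle_H. \tag{3.4}
$$

Now expand the square, using the two identities in (3.2) in turn:

$$
\begin{aligned}
\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2
&=2\alpha\langle d,w^k-w\rangle_H-\alpha^2\|d\|_H^2\\
&=2\alpha\langle d,\tilde w-w\rangle_H+\alpha\big[(2-\alpha)\|d\|_H^2+2d_\lambda^\top Bd_y\big].
\end{aligned}
\tag{3.5}
$$

Applying (3.4) to the first term and (2.2) to the last gives (3.3). $\square$

The main theorem of [12] follows.

**Theorem 3.1** *Suppose that $L$ has a saddle point and that all $A_i,B_j$ have full column rank. Let $q\le3$, $\beta>0$, $\tau>p-1$ and $0<\alpha<2-\sqrt q$. Then, for any $w^0$, the sequence $\{w^k\}$ defined by (3.1) converges to a saddle point of $L$. In particular, $(x^k,y^k)$ converges to a solution of (1.1).*

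**Proof:** By (3.3) and (a), every saddle point $w^*$ satisfies

$$
\|w^{k+1}-w^*\|_H^2\le\|w^k-w^*\|_H^2-\alpha(2-\sqrt q-\alpha)\|d^k\|_H^2. \tag{3.6}
$$

Hence $\{w^k\}$ is bounded and $d^k\to0$. Choose a subsequence along which $w^k\to w^\infty$. By (3.2), $\tilde w^k\to w^\infty$ along the same subsequence. Then (3.4) and lower semicontinuity give $\Phi(w^\infty,w)\le0$ for all $w\in\Omega$, so $w^\infty$ is a saddle point by (b).

We may therefore take $w^*=w^\infty$ in (3.6). The sequence $\|w^k-w^\infty\|_H$ is nonincreasing and has a subsequence tending to $0$, so it tends to $0$. $\square$

**Remark 3.1** The intermediate results of [12] are not needed, but they can be read off from the proof. There $Q=HM$ and $M(x,y,\lambda)=(x,y,\lambda-\beta By)$. For any vector $z$, putting $d=Mz$ gives

$$
z^\top Gz=2\langle d,z\rangle_H-\alpha\|d\|_H^2=(2-\alpha)\|d\|_H^2+2d_\lambda^\top Bd_y .
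$$

As $M$ is invertible, Lemma 2.1 yields $G\succ0$ as well as $H\succ0$, which is [12, Theorem 3.1]. For $z=w^k-\tilde w^k$ this expression is the bracket in (3.5). Hence (3.4), (3.5) and (a) also yield [12, Theorems 3.2 and 3.3].

### 3.3 Convergence rate in the ergodic sense

**Theorem 3.2** *Under the assumptions of Theorem 3.1, let $t\ge0$ be an integer and $\tilde w_t=\frac1{t+1}\sum_{k=0}^t\tilde w^k$. Then $\tilde w_t\in\Omega$ and*

$$
\Phi(\tilde w_t,w)\le\frac{\|w^0-w\|_H^2}{2\alpha(t+1)},\qquad\forall w\in\Omega. \tag{3.7}
$$

**Proof:** The set $\Omega$ is convex and contains every $\tilde w^k$, so it contains $\tilde w_t$. By convexity of $\Phi(\cdot,w)$ and by summing (3.3),

$$
2\alpha(t+1)\,\Phi(\tilde w_t,w)\le2\alpha\sum_{k=0}^t\Phi(\tilde w^k,w)\le\|w^0-w\|_H^2 .\qquad\square
$$

**Remark 3.2** With $F(w)=(-A^\top\lambda,\,-B^\top\lambda,\,Ax+By-c)$, we have

$$
\Phi(w',w)=\theta(u')-\theta(u)+(w'-w)^\top F(w).
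$$

So (3.7) bounds the same quantity as [12, Theorem 3.6]. The statement of that theorem prints the factor $1/(2t)$, whereas its proof, in display (3.45), obtains $1/(2\alpha(t+1))$ as we do. The next section shows that the printed factor is false.

## 4 An example

Take $p=q=n=1$, $A=B=1$, $c=0$, zero objective, $\mathcal X_1=\{0\}$ and $\mathcal Y_1=\mathbb R$. Let $\beta=\tau=1$, so that $H=I$, and let $\alpha=1/4$ and $w^0=(0,0,1)$.

The scheme (3.1) gives $\bar x^k=0$, $\bar y^k=\lambda^k$ and $\bar\lambda^k=0$, and hence $\lambda^k=(3/4)^k$. For $w=(0,0,-1)$ and $t=3$,

$$
\Phi(\tilde w_3,w)=\frac14\sum_{k=0}^3\Big(\frac34\Big)^k=\frac{175}{256}>\frac23=\frac{\|w^0-w\|_H^2}{2t}.
$$

Thus [12, Theorem 3.6] should be read with the constant from its proof, which is the one in (3.7).

## 5 Conclusions

Under the assumptions of [12], both the convergence of the partial PPA block-wise ADMM and its ergodic rate follow from the single estimate (3.3). The two parameter conditions have a common origin. Cauchy–Schwarz for the $p$ blocks of the first group makes $\|\cdot\|_H$ a norm when $\tau>p-1$. The same inequality for the $q$ blocks of the second group controls the mixed term when $\alpha<2-\sqrt q$. The restriction $q\le3$ serves only to make this range of step sizes nonempty.

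## References

[1] C.H. Chen, B.S. He, Y.Y. Ye and X.M. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.*, 155(1):57–79, 2016.

[2] R. Glowinski and A. Marrocco. Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. *Rev. Française Automat. Informat. Rech. Opér.*, R-2:41–76, 1975.

[3] D.R. Han, W.W. Kong and W.X. Zhang. A partial splitting augmented Lagrangian method for low patch-rank image decomposition. *J. Math. Imaging Vis.*, 51:145–160, 2015.

[4] B.S. He. Parallel splitting augmented Lagrangian methods for monotone structured variational inequalities. *Comput. Optim. Appl.*, 42:195–212, 2009.

[5] B.S. He, L.S. Hou and X.M. Yuan. On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming. *SIAM J. Optim.*, 25(4):2274–2312, 2015.

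[6] B.S. He and X.M. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.*, 50(2):700–709, 2012.

[7] B.S. He and X.M. Yuan. Block-wise alternating direction method of multipliers for multiple-block convex programming and beyond. *SMAI J. Comput. Math.*, 1:145–174, 2015.

[8] B.S. He and X.M. Yuan. On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization. arXiv:2204.11522, 2022.

[9] M.R. Hestenes. Multiplier and gradient methods. *J. Optim. Theory Appl.*, 4:303–320, 1969.

[10] P. Latafat and P. Patrinos. Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators. arXiv:1602.08729, 2016.

[11] H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

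[12] Y. Shen. A partial PPA block-wise ADMM for multi-block constrained separable convex optimization. *Optimization Online*, 2018. https://optimization-online.org/2018/08/6786/

[13] M. Sun and Y.J. Wang. Modified hybrid decomposition of the augmented Lagrangian method with larger step size for three-block separable convex programming. *J. Inequal. Appl.*, 2018:269, 2018.
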